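\documentclass[11pt,reqno]{amsart}
\usepackage[top=1.2in, bottom=1.2in, left=1.3in, right=1.3in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\e{\varepsilon}
\def\GG{\mathcal{G}_{n,\varepsilon}}
\newcommand{\cp}{\mathbin{\square}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Limits of edge sampling using neighborhood networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sampling edges according to their numbers of common neighbors gives a spectral
sparsifier, as shown by Le, who asked what can be done with the whole
neighborhood network of each edge. If the effective resistances computed in these
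neighborhoods sum to $O(n)$, then for fixed accuracy, independent sampling keeps
$O(n\log n)$ edges and succeeds with high probability. We show that no method of
bounded radius can reduce this size to $O(n)$, or keep it nearly linear while
removing the chance of failure. On such networks, any randomized method of radius
$r$ needs $\Omega(n(\log\log n)^{1/(2r+1)})$ edges in the worst case, however it
correlates its decisions and chooses its weights. Deterministic methods with
identifiers in $\{1,\dots,n^3\}$ need $\Omega(n(\log n)^{1/(4r+5)})$ edges.
Randomized methods that fail with probability zero need
$\Omega(n^{1+1/(2r+2)})$ edges, and the order $1/r$ in this exponent is optimal.
In contrast, sampling by common neighbors can be made error-free with radius three
at the cost of a constant factor. The lower bounds hold for every fixed accuracy,
even if only cuts have to be preserved.
\end{abstract}

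\maketitle

\section{Introduction}

A large network is easier to store and analyze once most of its edges have been
removed, provided that the remaining edges still describe it well. Let $G=(V,E)$
be a simple, undirected and connected network with $n$ nodes and Laplacian $L_G$.
A reweighted subgraph $H$ has the \emph{strong spectral property} with accuracy
$\e\in(0,1)$ if
\begin{equation}\label{eq:spectral}
(1-\e)\,x^{\mathsf T}L_Gx\le x^{\mathsf T}L_Hx\le(1+\e)\,x^{\mathsf T}L_Gx
\end{equation}
for all $x\in\R^n$. It has the weaker \emph{cut property} if \eqref{eq:spectral}
holds for all $x\in\{0,1\}^n$. Sampling by effective resistances achieves
\eqref{eq:spectral} with $O(n\log n/\e^2)$ edges and high probability \cite{SS}.
The algorithm of Batson, Spielman and Srivastava \cite{BSS} is better in two
respects: it keeps only $O(n/\e^2)$ edges, and it never fails. Both methods look
at the entire network.

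Le \cite{Le} showed that local information can take the place of effective
resistances. If $t_e$ is the number of common neighbors of the endpoints of $e$,
then $2/(t_e+2)$ bounds the effective resistance of $e$. Sampling proportionally
to this bound needs $O(\alpha n\log n/\e^2)$ edges, where
\[
\alpha=\frac1n\sum_{e\in E}\frac{2}{t_e+2}.
\]
The last section of \cite{Le} proposes to use the neighborhood network of an edge,
which carries more information than $t_e$. There is a natural way to do so. Let
$B_r(e)$ be the subgraph induced by the nodes within distance $r$ of an endpoint
of $e$. Let $\rho_e$ be the effective resistance of $e$ in $B_1(e)$, and put
\[
\beta=\frac1n\sum_{e\in E}\rho_e .
\]
By Rayleigh monotonicity, $\rho_e$ lies between the effective resistance of $e$
in $G$ and $2/(t_e+2)$. Since the effective resistances in $G$ sum to $n-1$, we
have $1-1/n\le\beta\le\alpha$. Now keep each edge independently with probability
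$p_e=\min\{1,C\rho_e\log n/\e^2\}$ and give it weight $1/p_e$. The result
satisfies \eqref{eq:spectral} with high probability \cite{SS,CLMMPS}, and its
expected number of edges is
\begin{equation}\label{eq:baseline}
O(\beta n\log n/\e^2).
\end{equation}

When $\beta$ is bounded, a local method therefore matches the guarantee of
\cite{SS}. In this paper we ask whether a local method can also obtain either of
the two improvements of \cite{BSS}. We allow it a larger radius, dependent
decisions, arbitrary weights and unlimited computation. Both answers are negative.
They are negative already on the class
\[
\GG=\Big\{\text{connected networks with $n$ nodes and }\
\beta\le 1+\frac{12\e}{1-\e}\Big\},
\]
in which, for small $\e$, the local resistances nearly equal the true ones on
average.

\subsection{Our contributions}
Throughout, $\e\in(0,1)$ is fixed. Table~\ref{tb:summary} lists our lower bounds.

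First, in Section~\ref{sec:random} we show that every randomized method of bounded
radius needs a superlinear number of edges on $\GG$. For methods whose private
randomness consists of a random ordering and a few bits per node, a power of
$\log n$ is unavoidable.

Second, in Section~\ref{sec:errorfree} we show that methods which never fail need
polynomially more edges than \eqref{eq:baseline}, and we determine the order of
the exponent. There is no such loss for $\alpha$. Thus the guarantee of \cite{Le}
can be made error-free locally, while its extension to neighborhood networks
cannot. We also give a lower bound for deterministic methods.

Lastly, in Section~\ref{sec:construction} we describe the networks behind these
results. They are products of a clique with a graph of large girth.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}\hline
Methods of radius $r$ & Edges per node & Theorem\\ \hline
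Randomized & $(\log\log n)^{1/(2r+1)}$ & \ref{thm:main}\\ \hline
Random ordering and $b$ bits per node &
$\big(\frac{\log n}{b+\log\log n}\big)^{1/(2r+2)}$ & \ref{thm:bits}\\ \hline
Randomized, error-free & $n^{1/(2r+2)}$ & \ref{thm:errorfree}\\ \hline
Deterministic, identifiers at most $n^3$ & $(\log n)^{1/(4r+5)}$ &
\ref{thm:det}\\ \hline
\end{tabular}
\medskip
\caption{Worst-case lower bounds for the cut property on $\GG$, up to factors that
depend only on $\e$.}
\label{tb:summary}
\end{table}

\subsection{Related work}
Sotiropoulos and Tsourakakis \cite{SoTs} give another sampling scheme based on
triangle counts. Spanners and low-diameter decompositions yield resistance bounds
for general networks \cite{KP,KX,BZ}. These works prove upper bounds.

We know of three kinds of earlier lower bounds. A factor $\log n$ is needed for
independent sampling even on the complete graph, by the coupon collector argument,
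but this says nothing about dependent decisions. Bounds of order $n/\e^2$ hold for
all spectral sparsifiers \cite{BSS,SrTr}, but they are linear in $n$. Finally, a
local method must keep edges that look like bridges, and arguments of this type
give lower bounds for local spanners and spanning subgraphs \cite{DGPV,LMRRS}. An
edge that looks like a bridge has $\rho_e=1$, so there are at most $\beta n$ of
them. To our knowledge, no superlinear bound has been published for dependent
local methods on networks with bounded $\beta$.

Our tools have a long history. The use of covering graphs against local algorithms
goes back to Angluin \cite{An}, and we describe $2$-lifts by edge signings as in
Bilu and Linial \cite{BL}. Covering arguments break down when nodes carry distinct
labels. For deterministic algorithms and locally checkable problems, this
difficulty is overcome with Ramsey theory in \cite{NS,GHS}. The cut property is a
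global condition, and we need quantitative bounds for randomized methods. We use
instead the box inequality, familiar from the work of Erd\H{o}s \cite{Er} and
Gowers \cite{Go}, and one sweep of a Gibbs sampler.

\section{Edge sampling using neighborhood networks}\label{sec:random}

An \emph{$r$-local sampler} works as follows. The nodes receive independent and
identically distributed \emph{private seeds} from an arbitrary probability space.
There is also an independent \emph{shared seed} $\omega$. Every edge $e$ gets a
weight $w_e\ge0$, which is a measurable function of $\omega$ and of $B_r(e)$, with
$e$ marked and the nodes labeled by their seeds. Nodes have no other names, so
isomorphic labeled neighborhoods get the same weight. The output $H$ consists of
the edges of positive weight. The rule may depend on $n$ and $\e$.

Up to an additive constant in $r$, this is the randomized LOCAL model of
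distributed computing \cite{Li,CKP}, with shared randomness added. Seeds can supply
distinct identifiers and independent coins for the edges, so the method behind
\eqref{eq:baseline} is $1$-local.

In all our theorems, $c>0$ and $n_0$ depend only on $\e$, and logarithms are
natural.

\begin{theorem}[Arbitrary local samplers]\label{thm:main}
Let $\e\in(0,1)$, $n\ge n_0$ and $r\ge1$. There is a network $G\in\GG$ on which
every $r$-local sampler behaves as follows. With probability at least
$1-e^{-\sqrt n}$, its output either violates the cut property or has at least
\[
c\,n\,(\log\log n)^{1/(2r+1)}
\]
edges.
\end{theorem}

The network is chosen before the sampler. It therefore does not help to know
$\alpha$, $\beta$, or even $G$ up to isomorphism. The radius may grow with $n$, and
the theorem shows that radius $\Omega(\log\log\log n)$ is needed to keep $O(n)$
edges.

The bound improves exponentially if the private randomness is restricted. We call
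a sampler \emph{$b$-limited} if each private seed consists of $b$ fair bits and an
independent uniform number in $[0,1]$, and the rule uses these numbers only through
their relative order. Min-wise hashing, for example, uses nothing but a random
ordering. The shared seed remains unrestricted.

\begin{theorem}[Samplers with limited randomness]\label{thm:bits}
Let $\e\in(0,1)$, $n\ge n_0$, $r\ge1$ and $b\ge0$. There is a network $G\in\GG$ on
which, with probability at least $1-e^{-\sqrt n}$, the output of any given
$b$-limited $r$-local sampler either violates the cut property or has at least
\[
c\,n\Big(\frac{\log n}{b+\log\log n}\Big)^{1/(2r+2)}
\]
edges.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:random}.

\section{Edge sampling without error}\label{sec:errorfree}

Independent sampling fails only rarely. One might hope to detect its failures
locally and to restore the edges around them, at a negligible expected cost. The
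next theorem rules this out.

\begin{theorem}[Error-free samplers]\label{thm:errorfree}
Let $\e\in(0,1)$, $n\ge n_0$ and $r\ge1$. Suppose that an $r$-local sampler
achieves the cut property almost surely on every network in $\GG$. Then on some
network in $\GG$ it almost surely keeps at least $c\,n^{1+1/(2r+2)}$ edges.
\end{theorem}

Thus, on $\GG$, radius one suffices for $O(n\log n)$ edges if a small probability
of failure is allowed, while radius $\Omega(\log n/\log\log n)$ is needed if it is
not. The following two upper bounds put this in context. They combine standard
tools and are included for comparison.

\begin{proposition}[Error-free upper bounds]\label{prop:upper}
Let $\e\in(0,1)$. There are samplers that achieve the strong spectral property
almost surely on every connected network with $n$ nodes, and that
\begin{enumerate}
\item[(a)] are $3$-local and keep at most $80\alpha n\log n/\e^2+1$ edges in
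expectation;
\item[(b)] are $(3k+1)$-local and keep $O(n^{1+3/k}/\e^2)$ edges in expectation,
for any given integer $k\ge1$.
\end{enumerate}
\end{proposition}

Part (a) shows that detection and repair do work for the method of \cite{Le}. Our
networks have small $\beta$ because of their cycles of lengths three and four. The
ability to repair is therefore lost as soon as quadrangles are used in addition to
triangles. By part (b), the best exponent for error-free samplers on $\GG$ is
$1+\Theta(1/r)$, the same order as with no assumption on $\beta$.

Theorem~\ref{thm:errorfree} exploits very unlikely configurations of seeds. A
deterministic method could hope to avoid them if the nodes are promised distinct
identifiers from a small range. We define a \emph{deterministic $r$-local sampler}
as before, with the seeds replaced by distinct identifiers from $\{1,\dots,n^3\}$.

\begin{theorem}[Deterministic samplers]\label{thm:det}
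Let $\e\in(0,1)$, $n\ge n_0$ and $r\ge1$. Suppose that a deterministic $r$-local
sampler achieves the cut property for every network in $\GG$ and every assignment
of identifiers. Then for some network in $\GG$ and some assignment it keeps at
least $c\,n(\log n)^{1/(4r+5)}$ edges.
\end{theorem}

In particular, such a sampler needs radius $\Omega(\log\log n)$ to keep $O(n)$
edges. The proofs for this section are in Appendix~\ref{app:errorfree}.

\section{Networks that are hard to sample}\label{sec:construction}

The idea is to take two copies of a network and to rewire, across the copies, a set
of edges that the sampler discards. No neighborhood changes, but a cut acquires
many new edges, all of weight zero. The lemmas of this section are proved in
Appendix~\ref{app:construction}. From now on $C$ denotes constants that depend only
on $\e$.

\subsection{Construction}
For an integer $d$, put
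\[
q=\Big\lceil\frac{(1-\e)d}{8\e}\Big\rceil .
\]
We assume $d\ge d_0$, where $d_0=d_0(\e)\ge3$ is so large that $q\ge3$. Let
$R\ge r$ be an integer. We take $R=r$ except in the proof of
Theorem~\ref{thm:det}.

Erd\H{o}s and Sachs \cite{ES} (see also \cite{EJ}) proved that for $d\ge2$ and
$g\ge3$ there is a $d$-regular graph of girth at least $g$ with at most
$4\sum_{t=1}^{g-2}(d-1)^t\le4d^{g-2}$ nodes. Passing to a component, we fix a
connected $d$-regular graph $X$ with
\[
\text{girth at least }2R+3\qquad\text{and}\qquad N\le4d^{2R+1}\text{ nodes}.
\]

The Cartesian product $X\cp K_q$ has nodes $(u,a)$ with $u\in V(X)$ and
$1\le a\le q$. Its \emph{vertical} edges join $(u,a)$ to $(u,a')$ for $a\ne a'$.
For each edge $e=uu'$ of $X$ and each $a$, its \emph{horizontal} edge $(e,a)$ joins
$(u,a)$ to $(u',a)$. We call both kinds \emph{product edges}. The nodes with second
coordinate $a$ form \emph{layer} $a$.

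Fix $u_0\in V(X)$. The gadget $\Gamma$ is $X\cp K_q$ with a path of $r$ new nodes,
the \emph{tail}, hanging from $(u_0,1)$. The \emph{block} above $u$ consists of the
nodes $(u,a)$, together with the tail if $u=u_0$. Since $N\ge r$, the number of
nodes of $\Gamma$ is $M=Nq+r\le N(q+1)$.

For $D\subseteq E(X)$, the $2$-lift $X_D$ has nodes $(u,z)$ with $z\in\{0,1\}$. An
edge $uu'$ of $X$ gives the two edges joining $(u,z)$ to $(u',z)$ if $uu'\notin D$,
and the two edges joining $(u,z)$ to $(u',1-z)$ if $uu'\in D$. The gadget
$\Gamma_D$ is $X_D\cp K_q$ with a tail hanging from each of the two nodes
$((u_0,z),1)$. It has two blocks above each $u$. Forgetting $z$ projects
$\Gamma_D$ onto $\Gamma$.

Given disjoint gadgets with fewer than $n$ nodes in total, their \emph{assembly} is
formed by joining a new hub to the free end of every tail, and attaching leaves to
the hub until there are $n$ nodes. For a product edge $e$, the neighborhood
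$B_r(e)$ does not reach the hub. Hence the weights of the product edges of a gadget
depend only on $\omega$ and on the seeds in that gadget, and not on the assembly.

\subsection{Bounding parameter $\beta$}

\begin{lemma}[Upper bound on $\beta$]\label{lem:beta}
Every assembly belongs to $\GG$.
\end{lemma}

The gadgets are also strongly clustered. The clustering coefficient of $X\cp K_q$
is $\binom{q-1}{2}/\binom{q+d-1}{2}$, which tends to
$\big(\frac{1-\e}{1+7\e}\big)^2$ as $d\to\infty$. Horizontal edges lie in no
triangle, however, so this network has $\alpha\ge d/2$.

\subsection{Patterns}
Each layer meets $m=(q-1)N$ vertical edges. A \emph{pattern} $\pi=(a,D,k)$ consists
of a layer $a\ge2$, a set $D\subseteq E(X)$, and an integer $k_f\ge0$ for every
vertical edge $f$ of $\Gamma$ that meets layer $a$, such that
\[
|D|\ge dN/4\qquad\text{and}\qquad \e\sum_fk_f\le(1+2\e)m .
\]
A weighting of $\Gamma$ \emph{obeys} $\pi$ if $w_{(e,a)}=0$ for all $e\in D$ and
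$w_f\le\e k_f$ for all these $f$. A weighting of $\Gamma_D$ obeys $\pi$ if both
lifts of each of these edges satisfy the same conditions.

There are at most $2^{m+t}$ vectors of $m$ nonnegative integers with sum at most
$t$. So the number $Q$ of patterns is at most $q\,2^{dN/2}\,2^{4m/\e}$. We record
that
\begin{equation}\label{eq:sizes}
\log Q\le CdN,\qquad M\le CdN,\qquad dN\le Cm .
\end{equation}

\begin{lemma}[Sparse outputs and violated cuts]\label{lem:pattern}
Let $H$ be a weighting of an assembly $G$.
\begin{enumerate}
\item[(a)] If $H$ has the cut property and obeys no pattern on some copy of
$\Gamma$, then it keeps at least $dm/4$ edges of that copy.
\item[(b)] Let $\pi=(a,D,k)$ be a pattern, and let
$S=\{((u,0),a):u\in V(X)\}$ in a copy of $\Gamma_D$. If $H$ has the cut property,
the edges leaving $S$ have total weight at least $(1+3\e)m$. If $H$ obeys $\pi$ on
that copy, they have total weight at most $(1+2\e)m$.
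\end{enumerate}
\end{lemma}

It remains to carry a pattern from $\Gamma$ to $\Gamma_D$. The two gadgets look the
same locally.

\begin{lemma}[Local isomorphism]\label{lem:iso}
Let $F$ be a node or a product edge of $\Gamma_D$, and let $\ell\le R$. The
projection maps the subgraph of $\Gamma_D$ induced by the nodes within distance
$\ell$ of $F$ isomorphically onto the corresponding subgraph of $\Gamma$ around the
image of $F$. The former subgraph meets at most one block above each node of $X$.
\end{lemma}

If the two lifts of every node had equal seeds, the sampler would repeat its output
on $\Gamma_D$. For continuous seeds this event has probability zero, and the rule
may be arbitrarily sensitive to every seed. The point of the next lemma is that its
first bound depends neither on the seed space nor on the rule.

\begin{lemma}[Transfer of patterns]\label{lem:transfer}
Fix an $r$-local sampler and the value of its shared seed. Suppose that its output
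on $\Gamma$ obeys $\pi=(a,D,k)$ with probability $p>0$. Then its output on
$\Gamma_D$ obeys $\pi$ with probability at least $p^{2^N}$. If the sampler is
$b$-limited, this probability is also at least $(2^bM)^{-2M}$.
\end{lemma}

\section{Discussion}
Our examples show that estimating effective resistances is not the only obstacle
to local sparsification. The estimates are accurate, and the difficulty lies in
turning them into a set of edges. The examples have large $\alpha$, so they give no
lower bound in terms of that parameter.

For error-free samplers the order of the exponent is settled. For arbitrary
randomized samplers we have not matched the upper bound. A gap remains between the
power of $\log\log n$ in Theorem~\ref{thm:main} and the factor $\log n$ in
\eqref{eq:baseline}. The second logarithm comes from the exponent $2^N$ in
Lemma~\ref{lem:transfer}. We do not know whether a power of $\log n$ is necessary
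without the restriction made in Theorem~\ref{thm:bits}.

\appendix

\section{Proofs of results in Section~\ref{sec:random}}\label{app:random}

Two remarks apply to all four lower bounds. Each has the form
$cn\Lambda^{1/j}$ with $j\ge1$, and we will take
$d=\lfloor(c_1\Lambda)^{1/j}\rfloor$ for a constant $c_1=c_1(\e)\le1$. Then
$\Lambda^{1/j}\le(d+1)/c_1$. If $d<d_0$ and $c$ is small, the claimed bound is at
most $n-1$. It then holds for a path, which belongs to $\GG$, because the cut
property forces $H$ to be connected. So we may assume $d\ge d_0$, and it suffices
to prove a lower bound of $dn/48$.

Next, suppose that $4M\le n$, and put $s=\lfloor n/(2M)\rfloor\ge n/(3M)$. Since
$q\ge3$,
\begin{equation}\label{eq:count}
s\cdot\frac{dm}{4}\ge\frac{dn}{12}\cdot\frac{q-1}{q+1}\ge\frac{dn}{24}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $d=\lfloor(\frac14\log\log n)^{1/(2r+1)}\rfloor$, so that
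$d\le N\le\log\log n$. Let $G$ be the assembly of $s$ copies of $\Gamma$ and, for
every $D\subseteq E(X)$, of $\lceil n^{2/3}\rceil$ copies of $\Gamma_D$. The copies
of $\Gamma$ have at most $n/2$ nodes. The other gadgets have
$2M\,2^{dN/2}\lceil n^{2/3}\rceil=n^{2/3+o(1)}$ nodes. So the assembly exists for
large $n$, and $G\in\GG$ by Lemma~\ref{lem:beta}.

We have $2^N\le(\log n)^{0.7}$, and $\log(4Q)\le C(\log\log n)^2$ by
\eqref{eq:sizes}. Hence for large $n$,
\begin{equation}\label{eq:rare}
(4Q)^{-2^N}\ge n^{-1/6}.
\end{equation}

Fix a sampler and condition on its shared seed. The outputs on different gadgets
are then independent. Let $p$ be the probability that the output on $\Gamma$ obeys
at least one pattern.

Suppose first that $p\ge1/4$. Then some pattern $\pi=(a,D,k)$ is obeyed with
probability at least $1/(4Q)$. By Lemma~\ref{lem:transfer} and \eqref{eq:rare},
each copy of $\Gamma_D$ obeys $\pi$ with probability at least $n^{-1/6}$. The
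probability that none does is at most $\exp(-n^{2/3}n^{-1/6})=e^{-\sqrt n}$. If one
does, the cut property fails by Lemma~\ref{lem:pattern}(b).

Suppose now that $p<1/4$. By Hoeffding's inequality, at least $s/2$ copies of
$\Gamma$ obey no pattern, except with probability $e^{-s/8}\le e^{-\sqrt n}$. If in
addition the cut property holds, then $H$ has at least $dn/48$ edges by
Lemma~\ref{lem:pattern}(a) and \eqref{eq:count}.

Averaging over the shared seed completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Put $\Lambda=\log n/(b+\log\log n)$ and
$d=\lfloor(c_1\Lambda)^{1/(2r+2)}\rfloor$. Then $dN\le4c_1\Lambda=o(\log n)$. For
small $c_1$, \eqref{eq:sizes} gives $M\le\Lambda/12\le\log n$. The assembly used in
the previous proof therefore still exists, and
\[
(2^bM)^{-2M}\ge\exp\big(-2M(b+\log\log n)\big)\ge n^{-1/6}.
\]
Repeat that proof with this inequality in place of \eqref{eq:rare}, using the
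second bound of Lemma~\ref{lem:transfer}.
\end{proof}

\section{Proofs of results in Section~\ref{sec:errorfree}}\label{app:errorfree}

\begin{proof}[Proof of Theorem~\ref{thm:errorfree}]
Take $d=\lfloor(c_1n)^{1/(2r+2)}\rfloor$. Then $dN\le4c_1n$, so $4M\le n$ for small
$c_1$. For a pattern $\pi=(a,D,k)$, let $p_\pi(\omega)$ be the probability, given
the shared seed, that the output on $\Gamma$ obeys $\pi$.

The assembly of a single copy of $\Gamma_D$ belongs to $\GG$. By
Lemmas~\ref{lem:transfer} and~\ref{lem:pattern}(b), the sampler fails on it with
probability at least $\E[p_\pi(\omega)^{2^N}]$. Hence $p_\pi(\omega)=0$ almost
surely, for each of the finitely many patterns.

Now run the sampler on the assembly of $s$ copies of $\Gamma$. Almost surely the
cut property holds and no copy obeys a pattern. By Lemma~\ref{lem:pattern}(a) and
\eqref{eq:count}, at least $dn/24$ edges are kept.
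\end{proof}

For Proposition~\ref{prop:upper} we use the matrix Bernstein inequality
\cite[Theorem~1.4]{Tr}. Let $Y_e$ be independent symmetric $n\times n$ matrices
with $\E Y_e=0$, $\|Y_e\|\le K$ and $\|\sum_e\E Y_e^2\|\le\sigma^2$. Then
\begin{equation}\label{eq:bernstein}
\P\Big\{\Big\|\sum_eY_e\Big\|\ge t\Big\}\le
2n\exp\Big(\frac{-t^2/2}{\sigma^2+Kt/3}\Big).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
(a) Put $\tau_e=t_e+2$, $\lambda=80\log n/\e^2$ and
$p_e=\min\{1,2\lambda/\tau_e\}$. Independently for each edge, let $y_e=1/p_e$ with
probability $p_e$, and $y_e=0$ otherwise. Let $L_e$ be the Laplacian of the single
edge $e$. For a node $v$, let $E_v$ be the set of edges with both endpoints in the
closed neighborhood of $v$. Each edge $e$ lies in exactly $\tau_e$ of these sets.
Define
\[
Z_v=\sum_{e\in E_v}\frac{y_e-1}{\tau_e}L_e,\qquad
W_v=\sum_{e\ni v}L_e+\sum_{e\in E_v}\frac{L_e}{\tau_e},
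\]
and note that $\sum_vW_v=3L_G$.

Say that $v$ \emph{accepts} if $\pm Z_v\preceq(\e/3)W_v$. For each $e\in E_v$, node
$v$ proposes the weight $y_e$ if it accepts and the weight $1$ otherwise. Let $w_e$
be the average of the $\tau_e$ proposals. This rule is $3$-local. The matrix
$L_H-L_G$ is the sum of $Z_v$ over the accepting nodes, so \eqref{eq:spectral}
always holds.

To bound the size, fix $v$. For $e\in E_v$ put
$A_e=W_v^{-1/2}L_eW_v^{-1/2}/\tau_e$, using the pseudoinverse. Since
$(x_i-x_j)^2\le2(x_i-x_v)^2+2(x_j-x_v)^2$, we have $L_e\preceq2W_v$, and so
$\|A_e\|\le2/\tau_e$. Also $\sum_eA_e\preceq I$. The matrix $Y_e=(y_e-1)A_e$
vanishes if $p_e=1$. Otherwise it satisfies $\|Y_e\|\le1/\lambda$ and
$\E Y_e^2\preceq A_e/\lambda$. By \eqref{eq:bernstein} with $t=\e/3$, node $v$
rejects with probability at most $2n\exp(-\lambda\e^2/20)=2n^{-3}$. If all nodes
accept, then $w=y$. The expected number of edges is therefore at most
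$\sum_ep_e+n\cdot2n^{-3}\cdot n^2/2\le\lambda\alpha n+1$.

(b) We use the exponential shifts of \cite{MPX}, with the counting idea of
\cite{EN}. Each node $v$ draws an exponential variable $\delta_v$ of rate
$3\log n/k$. Let $\dist(e,v)$ be the distance from $v$ to the nearer endpoint of
$e$. Assign $e$ to the node that maximizes $\delta_v-\dist(e,v)$ subject to
$\dist(e,v)\le k$. The edges assigned to one node form a \emph{piece}.

By \cite{BSS}, a piece with $n'$ nodes has a reweighted subgraph with $O(n'/\e^2)$
edges that satisfies \eqref{eq:spectral} for that piece. Choose one by a fixed
rule, ordering the nodes by $\delta_v$, and let $H$ be the union of these
subgraphs. This sampler is $(3k+1)$-local, and summing over the pieces gives
\eqref{eq:spectral} for $G$.

Except with probability $n^{-2}$, all $\delta_v$ are less than $k$, and then the
constraint $\dist(e,v)\le k$ has no effect. In that case node $i$ can lie in the
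piece of $v$ only if
\[
\delta_v-\dist(i,v)\ge\max_{v'\ne v}\big(\delta_{v'}-\dist(i,v')\big)-1 .
\]
For every real $t$ we have $\P\{\delta_v\ge t-1\}\le n^{3/k}\P\{\delta_v\ge t\}$.
So the probability of the displayed event is at most $n^{3/k}$ times the
probability that $v$ maximizes $\delta_v-\dist(i,v)$. The latter probabilities sum
to one. Hence the expected number of edges is $O(n^{1+3/k}/\e^2)+n^{-2}|E|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Take
\[
d=\lfloor(c_1\log n)^{1/(4r+5)}\rfloor,\qquad \Delta=3qd^{2r+1},\qquad
R=(2r+1)\Delta .
\]
Every ball of radius $2r+1$ in $\Gamma$ or $\Gamma_D$ has at most
$2qd^{2r+1}+r\le\Delta$ nodes, and $\Delta\le Cd^{2r+2}$. Moreover,
$\log(4M)\le CR\log d\le Cd^{4r+5}$, so $4M\le n$ for small $c_1$.

Consider the assembly of $s$ copies of $\Gamma$. Give each node of these copies its
own range of $n^2$ identifiers, with all ranges disjoint and contained in
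$[1,n^3/2]$. We claim that each copy has an assignment from its ranges under which
the output obeys no pattern. Given the claim, we use these assignments and give
the remaining nodes distinct identifiers above $n^3/2$. The theorem then follows
from Lemma~\ref{lem:pattern}(a) and \eqref{eq:count}.

Suppose that the claim fails for some copy. Then there is a pattern $\pi=(a,D,k)$
for which the set $A$ of assignments obeying $\pi$ has size at least $n^{2M}/Q$.
Obeying $\pi$ is a conjunction of \emph{constraints}, each of which involves the
identifiers in a single neighborhood $B_r(e)$. We will lift an assignment in $A$ to
$\Gamma_D$ and then separate the repeated identifiers.

\smallskip
\emph{Step 1: resampling.}
Color the nodes of $\Gamma$ greedily with $\Delta$ colors so that distinct nodes
within distance $2r+1$ have different colors. Pull the coloring back to
$\Gamma_D$. By Lemma~\ref{lem:iso}, no constraint in either gadget involves two
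nodes of the same color.

Draw an assignment uniformly from $A$, and give both lifts of each node $x$ the
identifier and the range of $x$. Run the following process on each of the two
gadgets. At time $t=1,\dots,\Delta$, every node $x$ of color $t$ lists the values
in its range that satisfy all constraints involving $x$, given the current
identifiers of the other nodes. It then picks one of them uniformly and
independently. Let $\ell_x\ge1$ be the length of its list. All constraints remain
satisfied at all times. They are well defined on $\Gamma_D$, because the nodes in
any one constraint have disjoint ranges.

\smallskip
\emph{Step 2: most lists on $\Gamma$ are long.}
Let $U$ be a color class of $\Gamma$. Under the uniform distribution on $A$, given
the identifiers outside $U$, those in $U$ are independent and uniform on their
lists. So each step of the process preserves this distribution, and the chain rule
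for entropy gives
\[
\log|A|\le(M-|U|)\log n^2+\sum_{x\in U}\E\log\ell_x .
\]
Thus $\sum_{x\in U}\E\log(n^2/\ell_x)\le\log Q$. The logarithms on the left are
nonnegative. Applying Markov's inequality and summing over the colors, we get
\begin{equation}\label{eq:lists}
\sum_{x\in V(\Gamma)}\P\{\ell_x<n\}\le\frac{\Delta\log Q}{\log n}.
\end{equation}

\smallskip
\emph{Step 3: few repetitions remain on $\Gamma_D$.}
By induction on $t$, the list of a node of color $t$ is determined by the initial
identifiers and the random choices within distance $(2r+1)t\le R$ of that node. By
Lemma~\ref{lem:iso}, the list of each lift of $x$ therefore has the same
distribution as the list of $x$. The two lifts of $x$ choose at the same time, and
independently given the past. So they end with equal identifiers with probability
at most $1/n+\P\{\ell_x<n\}$. By \eqref{eq:lists} and \eqref{eq:sizes}, there is an
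outcome on $\Gamma_D$ that obeys $\pi$ and in which the number of such pairs is
\[
J\le\frac Mn+\frac{\Delta\log Q}{\log n}\le\frac{C\Delta m}{\log n}.
\]

\smallskip
\emph{Step 4: a violated cut.}
Form the assembly of this single copy of $\Gamma_D$. Give distinct identifiers
above $n^3/2$ to the hub, to the leaves, and to one node in each of the $J$ pairs.
All identifiers are now distinct, so the output has the cut property.

Let $S$ be the set in Lemma~\ref{lem:pattern}(b). If an edge leaving $S$ changed
its weight, then its endpoint in $S$ is within distance $r+1$ of one of the $J$
relabeled nodes. There are at most $J\Delta$ such endpoints. Each has weighted
degree at most $2(q+d)$, by the cut property for a single node. The total weight
leaving $S$ is therefore at most
\[
(1+2\e)m+2(q+d)\Delta J\le(1+2\e)m+\frac{Cd^{4r+5}}{\log n}\,m<(1+3\e)m
\]
for small $c_1$. This contradicts Lemma~\ref{lem:pattern}(b) and proves the claim.
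\end{proof}

\section{Proofs of results in Section~\ref{sec:construction}}
\label{app:construction}

\begin{proof}[Proof of Lemma~\ref{lem:beta}]
Since $X$ is connected, every component of a gadget contains a tail. So the
assembly is connected.

The neighborhood $B_1(e)$ of a vertical edge contains its clique, so
$\rho_e\le2/q$. The vertical edges of one clique thus contribute at most $q-1$ to
$n\beta$. Each edge that is not a product edge contributes at most $1$, and the
number of these edges equals the number of tail nodes and leaves plus the number of
tails. There are at least as many cliques as tails. Hence all edges that are not
horizontal contribute at most $n$ in total.

For a horizontal edge joining $(u,a)$ to $(u',a)$, the neighborhood contains the
$q-1$ internally disjoint paths $(u,a),(u,a'),(u',a'),(u',a)$ with $a'\ne a$. So
\[
\rho_e\le\Big(1+\frac{q-1}{3}\Big)^{-1}=\frac{3}{q+2}.
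\]
There are at most $dn/2$ horizontal edges. Therefore
$\beta\le1+3d/(2q)\le1+12\e/(1-\e)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pattern}]
(a) Fix a layer $a\ge2$ of the copy. The edges leaving it are exactly its $m$
vertical edges, so their total weight is at most $(1+\e)m$. The integers
$k_f=\lceil w_f/\e\rceil$ thus satisfy $\e\sum_fk_f\le(1+2\e)m$. Let
$D=\{e:w_{(e,a)}=0\}$. If $|D|\ge dN/4$, then $(a,D,k)$ is a pattern that $H$
obeys. So $|D|<dN/4$, and more than $dN/4$ of the $dN/2$ horizontal edges of the
layer are kept. Summing over the $q-1$ layers $a\ge2$ gives $dm/4$.

(b) The edges leaving $S$ are one lift of each of the $m$ vertical edges that meet
layer $a$, and both lifts of $(e,a)$ for each $e\in D$. Their number is
$m+2|D|\ge m+dN/2$. By the choice of $q$, we have $(1-\e)dN\ge8\e m$. So the cut
property requires a total weight of at least
\[
(1-\e)(m+dN/2)\ge(1-\e)m+4\e m=(1+3\e)m .
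\]
If $H$ obeys $\pi$, the horizontal edges leaving $S$ have weight zero, and the
vertical ones have total weight at most $\e\sum_fk_f\le(1+2\e)m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
The node or edge $F$ lies above one node or two adjacent nodes of $X$. Let $T$ be
the subgraph of $X$ induced by the nodes within distance $R$ of these. It has a
breadth-first spanning tree of diameter at most $2R+1$. Any further edge would
close a cycle of length at most $2R+2$, so $T$ is a tree.

The preimage of $T$ in $X_D$ therefore consists of two disjoint copies of $T$ with
no edge between them. Let $T'$ be the copy beneath $F$. The projection is an
isomorphism from the subgraph of $\Gamma_D$ induced by the blocks above $T'$ to the
subgraph of $\Gamma$ induced by the blocks above $T$. Every path of length at most
$R$ that starts in $F$, or in its image, stays in the respective subgraph. Both
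assertions follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Number the nodes of $X$ as $1,\dots,N$. Let $\zeta_u^0$ and $\zeta_u^1$ be the
vectors of seeds in the two blocks of $\Gamma_D$ above $u$. For $z\in\{0,1\}^N$,
regard $\zeta^z=(\zeta_1^{z_1},\dots,\zeta_N^{z_N})$ as an assignment of seeds to
$\Gamma$. Let $A$ be the set of assignments under which the output on $\Gamma$
obeys $\pi$.

By Lemma~\ref{lem:iso}, each product edge of $\Gamma_D$ gets the weight that its
projection gets under $\zeta^z$, for some $z$ that depends on the edge. The
conditions of $\pi$ concern one edge at a time. Hence the output on $\Gamma_D$
obeys $\pi$ whenever $\zeta^z\in A$ for all $z$.

We bound the probability of this event by the usual proof of the box inequality.
Let $\mathcal E_j$ be the event that $\zeta^z\in A$ for all $z$ with
$z_{j+1}=\dots=z_N=0$. Then $\P(\mathcal E_0)=p$. For $j<N$, let $g$ be the
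conditional probability of $\mathcal E_j$ given all seeds other than
$\zeta_{j+1}^0$ and $\zeta_{j+1}^1$. The event $\mathcal E_{j+1}$ is the
intersection of $\mathcal E_j$ and the same event with $\zeta_{j+1}^1$ in place of
$\zeta_{j+1}^0$. These two events are conditionally independent, and each has
conditional probability $g$. Thus
\[
\P(\mathcal E_{j+1})=\E g^2\ge(\E g)^2=\P(\mathcal E_j)^2,
\]
and $\P(\mathcal E_N)\ge p^{2^N}$ by induction.

Now let the sampler be $b$-limited. Since $p>0$, there is an assignment in $A$
whose $M$ real numbers are distinct. Let $i(x)$ be the rank of the number at node
$x$. With probability $(2^{-b}/M)^{2M}$, both lifts of every node $x$ receive the
bits of $x$ and a number in the interval $((i(x)-1)/M,\,i(x)/M)$. By
Lemma~\ref{lem:iso}, every product edge of $\Gamma_D$ then sees the same bits and
the same ordering as its projection. So the output obeys $\pi$.
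\end{proof}

\end{document}
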